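# Active Anomaly Detection in Heterogeneous Processes with Risk Bounds Uniform in the Number of Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ heterogeneous processes is anomalous, and $K$ of them can be probed at a time. A time slot costs $c$ and a wrong declaration costs $1$. We expand the minimal Bayes risk with a remainder that is uniform in $M$, $K$ and $c$. We assume uniformly separated distributions, uniformly bounded exponential moments of the log-likelihood ratios, prior probabilities at least a constant times $1/M$, and that $c(M/K+\log(M/c))$ is below a constant. When $K\log K$ is at most a small multiple of $M$, and in particular for $K=1$ and every $M$, a deterministic index policy is within $O(c)$ of optimal. To the same accuracy, the minimal risk is an explicit search cost plus an explicit verification cost. For $K$ up to a small multiple of $M$, the error of this formula has exact order $cK\log K/M$, up to $O(c)$. For all larger $K$, the policy is within $O(c\sqrt{\log M\log(M/c)})$ of optimal. In contrast, the DGFi policy and the Chernoff test can lose an arbitrarily large factor as $M$ grows.

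***Index Terms***—Active hypothesis testing, anomaly detection, dynamic search, index policy, non-asymptotic analysis.

## I. Introduction

A single target is hidden in one of $M$ cells. A probe of cell $j$ returns an observation with density $g_j$ if the target is there and $f_j$ otherwise. In each time slot, $K$ cells are probed at a total cost $c$. Huang, Cohen and Zhao [1] proved that, for a fixed instance, the minimal Bayes risk satisfies $R^*\sim c\log(1/c)/I^*$ as $c\to0$, with an explicit rate $I^*$. Their deterministic DGFi policy attains this rate for all but at most three values of $K$.

This limit says little about large systems. Finding the target takes on the order of $M/K$ slots, and confirming it takes on the order of $\log(M/c)$. Letting $c\to0$ at fixed $M$ discards the first cost, and with it the question of which cells to search first.

### A. Main Results

We rank the cells by posterior probability multiplied by a number $\mathcal L_j$ that depends only on $(f_j,g_j)$. Our results are for one target. They hold under the uniform regularity conditions of Section II, with $c(M/K+\log(M/c))$ below a constant. The constants do not depend on $M$, $K$ or $c$.

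1. If $K=1$, or $K\log K$ is at most a small multiple of $M$, the minimal risk and the risk of the resulting policy both equal
$$c\left[\frac WK+\sum_m\pi_m\frac{\log(1/(c\pi_m))}{I_m^*}+O(1)\right].$$
Here $\pi$ is the prior, $I_m^*$ is the rate of [1], and $W$ is an explicit constant of order $M$.
2. For $K$ up to a small multiple of $M$, the remainder in the bracket has exact order $K\log K/M$, up to $O(1)$. The range of $K$ in the first result therefore cannot be enlarged in order.
3. For all other $K$, the remainder is $O(\sqrt{\log M\log(M/c)})$. Hence the policy is asymptotically optimal on every fixed instance, with no exceptional values of $K$.

Section V shows that the factor $\mathcal L_j$ matters already in the leading term.

### B. Related Work

Chernoff [2] founded the first-order theory, and Cohen and Zhao [3] gave a deterministic policy for homogeneous cells. Tsopelakos and Fellouris [4], [5] obtained first-order optimality for every $K$ and any number of anomalies, using randomization. Composite hypotheses are treated in [6]. These results fix $M$.

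Higher-order results for a fixed model are due to Keener [7] and to Lalley and Lorden [8], who obtain a bounded excess under a drift condition. Recent work includes Peng and Cheng [9] and, when all streams are observed, Liu and Song [10]. Naghshvar and Javidi [11] give bounds that track the number of hypotheses in general active testing. To our knowledge, an $O(c)$ guarantee uniform in $M$ and $K$ has not appeared for the present model.

The search part of the problem is related to optimal scanning [12] and to bandits with one good arm, solved by Rodman [13] for identical arms and by Keener [14] for two different arms. The numbers $\mathcal L_j$ are Lorden's [15]. For $K=1$, our search problem is an undiscounted tax problem in the sense of [16], and our index is of Gittins type.

We also borrow four proof devices: the running minimum of an index [17], the integral of remaining work over index levels [18], a parallel-machine inequality [19], and a two-sided exponential potential from load balancing [20].

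## II. Problem Formulation

Let $1\le K<M$ and $0<c<1$. The target $\theta$ has prior $\pi$. Each cell carries an independent i.i.d. stream, and a probe reads its next entry. Write $\mathbf P_m$ for the law given $\theta=m$, $\mathbf P=\sum_m\pi_m\mathbf P_m$, and $\mathbf P_0$ for the law under which all cells are empty.

A policy $\Gamma$ consists of $K$-element sets $\phi(n)$ chosen from past data, a stopping time $\tau$, and a decision $\delta$. It may be randomized. The $\sigma$-field $\mathcal F_n$ contains the random seed and the data up to time $n$. The Bayes risk is
$$R(\Gamma)=P_e+c\,\mathbf E\tau,\qquad P_e=\mathbf P(\delta\ne\theta),\qquad R^*=\inf_\Gamma R(\Gamma).$$

Let $\ell_j=\log(g_j/f_j)$ be the log-likelihood ratio (LLR) of an observation, and let $S_j[k]$ be the sum of the first $k$ LLRs of cell $j$. If $N_j(n)$ counts the probes of $j$ up to time $n$, put $S_j(n)=S_j[N_j(n)]$. Square brackets always count samples, and parentheses count time. Define
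$$z_j=\pi_je^{S_j},\qquad Z_m=\sum_{j\ne m}z_j,\qquad Y_m=\log(z_m/Z_m).$$
Thus $Y_m$ is the posterior log-odds of cell $m$. Put $b=\log(1/c)$ and $b_m=\log(1/(c\pi_m))$.

**Definition 1.** Let $B\ge2$. An instance is *$B$-regular* if, for every $j$, the densities $f_j,g_j$ are mutually absolutely continuous and

- (R1) $\int\sqrt{f_jg_j}\le e^{-1/B}$;
- (R2) $e^{|\ell_j|/B}$ has mean at most $B$ under both $f_j$ and $g_j$;
- (R3) $\pi_j\ge1/(BM)$.

Every instance with a positive prior, $f_j\neq g_j$, and LLR moment generating functions finite near zero is $B$-regular for some $B$. The proofs in [1] use the same moment condition. Throughout, $C$ denotes a positive constant that depends only on $B$ and may change from line to line.

Write $D_j=D(g_j\|f_j)$ and $J_j=D(f_j\|g_j)$. Following [1], let
$$\bar F_m=\Big(\sum_{j\ne m}\frac1{J_j}\Big)^{-1},\qquad F_m(t)=\min\Big\{t\bar F_m,\ \min_{j\ne m}J_j\Big\},$$
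$$I_m^*=\max_{0\le u\le1}\{uD_m+F_m(K-u)\},\qquad \frac1{I^*}=\sum_m\frac{\pi_m}{I_m^*}.$$
For a given $m$, the weights $q_j=\bar F_m/J_j$, $j\neq m$, sum to one. Jensen's inequality gives
$$\frac2B\le D_j,J_j\le B^2,\qquad \frac2{BM}\le\bar F_m\le\frac{2B^2}M,\qquad \frac2{B^3M}\le q_j\le\frac{B^3}M.\tag{1}$$
In particular, $2/B\le I_m^*\le2B^2$.

## III. The Deterministic LI Policy

### A. LI under Single-Cell Probing

Define $\mathcal L_j$ by
$$\frac1{\mathcal L_j}=\sum_{k\ge0}\mathbf E_0\exp\Big(\min_{0\le i\le k}S_j[i]\Big).\tag{2}$$
By (R1), the $k$th term is at most $e^{-k/B}$, so $1/(2B)\le\mathcal L_j\le1$. Spitzer's identity gives the equivalent form
$$\mathcal L_j=\exp\Big(-\sum_{k\ge1}k^{-1}\,\mathbf E_0\min\{1,e^{S_j[k]}\}\Big),$$
which is Lorden's $\mathcal L$-number. We use only (2). A cell with a small $\mathcal L_j$ is slow to rule out.

The *index* of cell $j$ is $\nu_j=\mathcal L_jz_j$, and we write $x_j=\log\nu_j$. Let $m^{(1)},m^{(2)},\dots$ list the cells by decreasing index, with ties broken in favor of the smaller label. We call $m^{(1)}$ the leader.

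The $\mathcal L$-index (LI) policy stops at the first time $\max_mY_m\ge b$ and declares the maximizer. Its posterior error probability is then at most $c$, so $P_e\le c$. For $K=1$, it probes the leader $m$ if $D_m\ge\bar F_m$, and $m^{(2)}$ otherwise. This is the comparison used by DGFi, applied to a different ranking.

### B. LI under Multiple Simultaneous Observations

Let $\epsilon=\frac12\sqrt{\log M/\log(M/c)}$ and $m=m^{(1)}$. The policy probes $m^{(2)},\dots,m^{(K+1)}$ if
$$\sum_{j\ne m}\frac{\max\{1,(\nu_j/\nu_{m^{(K+1)}})^\epsilon\}}{J_j}<\frac1{D_m},\tag{3}$$
and $m^{(1)},\dots,m^{(K)}$ otherwise. For $K=1$, this is the rule above.

Condition (3) never holds when $D_m\ge\bar F_m$. By (1), for $M\ge B^3$ the policy therefore always probes the $K$ largest indices. We call this the *top-$K$ rule*.

## IV. Performance Analysis

We first treat the search alone. For a selection rule run forever, let $U=\#\{n:\theta\notin\phi(n)\}$ be the number of slots that miss the target. Define
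$$T_j(r)=\inf\{k\ge0:\nu_j[k]\le r\},\qquad w_j(r)=\mathbf E_0T_j(r),$$
$$W=\sum_{i<j}\int_0^\infty w_i(r)w_j(r)\,dr,\qquad C_0=\sum_{k\ge0}(2k+1)e^{-k/B}.$$

**Theorem 1.** *Assume (R1), with any positive prior. The top-$K$ rule satisfies $\mathbf EU\le W/K$, and every selection rule satisfies*
$$\mathbf EU\ge\frac WK-\frac{C_0}2\Big(1-\frac1K\Big).$$
*In particular, for $K=1$ the top-$1$ rule minimizes $\mathbf EU$ exactly.*

*Proof:* See Appendix A. ∎

Now set $\kappa=1/(10B^3)$ and
$$A=\frac WK+\sum_m\frac{\pi_mb_m}{I_m^*},\qquad
\rho=\begin{cases}1+\dfrac{K\log K}{M},&K=1\text{ or }K\le\kappa M,\\[2mm] \sqrt{\log M\,\log(M/c)},&\text{otherwise.}\end{cases}$$

**Theorem 2.** *For every $B$-regular instance with*
$$c\Big(\frac MK+\log\frac Mc\Big)\le\frac1{2C_0},\tag{4}$$
*we have*
$$c(A-C\rho)\le R^*\le R(\Gamma_{\rm LI})\le c(A+C\rho).$$

*Proof:* The lower bound, in Appendix B, combines Theorem 1 with Wald's identity. The upper bound, in Appendix C, must also show that the indices of the empty cells are close together near the time of stopping. ∎

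Condition (4) only asks that the risk be small, because $A$ is of order $M/K+\log(M/c)$. Indeed, $W\le C_0M/2$ by (7) below. Also $W\ge(M-1)/(4B^2)$, since $w_j(r)\ge1$ for $r<1/(2B^2M)$. Finally, (R3) and concavity show that the entropy of $\pi$ is at least $(\log M)/B$.

The term $K\log K/M$ cannot be removed from the expansion.

**Theorem 3.** *Under the hypotheses of Theorem 2, if $K\le\kappa M$, then*
$$R^*\ge c\Big(A+\frac{K\log K}{CM}-C\Big).$$

*Proof:* See Appendix D. ∎

**Corollary 1.** *Consider $B$-regular instances satisfying (4).*

1. *If $K\log_2K\le\kappa M$, then $R(\Gamma_{\rm LI})\le R^*+Cc$ and $|R^*-cA|\le Cc$.*
2. *$R(\Gamma_{\rm LI})/R^*\to1$ whenever $c\to0$ and either $K/M\to0$ or $\log M=o(\log(1/c))$. In particular, $R(\Gamma_{\rm LI})\sim R^*\sim c\log(1/c)/I^*$ for every fixed instance and every $K$.*

*Proof:* In the first case $\rho\le2$. In the second, $\rho/A\to0$ because $A\ge\log(M/c)/C$. ∎

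## V. Comparison with DGFi and the Chernoff Test

### A. Comparison in Computational Complexity

LI needs one number $\mathcal L_j$ per cell, computed offline, and one ranking per slot. It does not need $W$.

For exponential observations, everything has a closed form. Let $f_j$ have rate $1$ and $g_j$ rate $1+\lambda_j$, with $\lambda_j>0$. Then $J_j=\lambda_j-\log(1+\lambda_j)$. Under $\mathbf P_0$, the undershoot of $S_j$ below any negative level is exponential with mean $\lambda_j$. Writing $\nu_j$ for the initial index, Wald's identity gives
$$w_j(r)=\frac{\log(\nu_j/r)+\lambda_j}{J_j},\qquad r<\nu_j.$$
Since $\int w_j=\pi_j$ (Appendix A), we get $\mathcal L_j=J_j/(1+\lambda_j)$. For $\nu_i\ge\nu_j$,
$$\int_0^\infty w_iw_j\,dr=\frac{\pi_j}{J_i}\Big(1+\lambda_i+\log\frac{\nu_i}{\nu_j}+\frac1{1+\lambda_j}\Big).\tag{5}$$

### B. Comparison in Sample Complexity

Take $K=1$ and $M>B^3$. Then DGFi and the Chernoff test, as specified in [1], coincide. Both probe the cell with the largest sum LLR and stop when it leads by $b$. Their error probability is at most $(M-1)c$ [1, Lemma 2].

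**Proposition 1.** *For every $\Lambda>0$, there are a $B$ and $B$-regular instances with uniform prior, $K=1$ and $c=M^{-2}$, along which*
$$\liminf_{M\to\infty}\frac{R(\Gamma_{\rm DGFi})}{R^*}\ge\Lambda,\qquad R(\Gamma_{\rm LI})-R^*=O(c).$$

*Proof:* Fix $0<\alpha<1/2$. Give $\lceil\alpha M\rceil$ weak cells $\lambda_j=\alpha$, and the remaining strong cells $\lambda_j=1$. Weak cells have $\alpha^2/3\le J_j\le\alpha^2/2$.

By (5), strong, mixed and weak pairs contribute to $W$ at most absolute multiples of $1/M$, $\log(1/\alpha)/M$ and $1/(\alpha^2M)$ each, respectively. Corollary 1 then gives $R^*\le C'cM$ for large $M$, with $C'$ independent of $\alpha$.

With probability at least an absolute constant $p>0$, the target is strong and its first LLR is at most $-1$. On this event, DGFi can probe the target again or declare it only after every other sum LLR has fallen to $-1$ or below. For a weak cell this takes at least $2/\alpha^2$ probes on average. By the law of large numbers and $P_e\to0$, we get $\mathbf E\tau\ge(p-o(1))M/\alpha$. Now take $\alpha$ small. ∎

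## VI. Conclusion

For uniformly regular heterogeneous cells with $K\log K$ at most a small multiple of $M$, and under (4), a deterministic index policy is optimal to within the cost of a bounded number of slots, however many cells there are. Multiple targets and priors violating (R3) are not covered by Theorem 2. We also do not claim that its remainder is sharp for $K>\kappa M$.

## Appendix A: Proof of Theorem 1

Put $\underline\nu_j[k]=\min_{i\le k}\nu_j[i]$, so that $T_j(r)>k$ exactly when $\underline\nu_j[k]>r$. Suppose that $N$ samples of cell $j$ have been read at some stopping time. By (2),
$$\mathbf E_0\Big[\sum_{k\ge N}\ \min_{N\le i\le k}\nu_j[i]\ \Big|\ \text{past}\Big]=z_j[N].\tag{6}$$
In particular, $\int w_j=\pi_j$. Also,
$$\int_0^\infty\mathbf E_0T_j(r)^2\,dr=\sum_{k\ge0}(2k+1)\mathbf E_0\underline\nu_j[k]\le C_0\pi_j.$$
The Cauchy–Schwarz inequality then gives
$$W\le C_0\sum_{i<j}\sqrt{\pi_i\pi_j}\le C_0\min\Big\{\frac M2,\ \frac12+M\big(1-\max_j\pi_j\big)\Big\}.\tag{7}$$

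**Lemma 1.** *Fix $r>0$ and $i\in\{0,\dots,M\}$. Call cell $j$ high if $\nu_j>r$, or if $\nu_j=r$ and $j\le i$. Run the top-$K$ rule from any state, and let $n^*$ be the first time at most $K$ cells are high. Up to time $n^*$, only high cells are probed. Afterwards, every high cell is probed in every slot.*

*Proof:* High cells outrank all others. If at most $K$ cells are high, all of them are probed. The unprobed cells remain non-high, so at most $K$ cells are high at the next time. ∎

### A. Upper Bound

Let $\mu_j=\sum_k\mathbf P_0(\underline\nu_j[k]\in\cdot\,)$, so that $\mu_j((r,\infty))=w_j(r)$. Under $\mathbf P_m$, the overall minimum $\underline\nu_m[\infty]$ is positive and attained. A change of measure at $T_m(r)$, followed by (6), gives
$$\pi_m\mathbf P_m(\underline\nu_m[\infty]\le r)=\mathbf E_0z_m[T_m(r)]=\int_{(0,r]}s\,\mu_m(ds).\tag{8}$$

Apply Lemma 1 pathwise, with $r=\underline\nu_m[\infty]$ and $i=m$. The target is always high, so it is missed only up to time $n^*$. Each miss spends $K$ probes on other high cells.

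Up to time $n^*$, cell $j$ receives at most $\#\{k:\underline\nu_j[k]>r\}$ probes if $j>m$, and at most $\#\{k:\underline\nu_j[k]\ge r\}$ if $j<m$. Its stream is independent of $r$. By (8),
$$K\,\mathbf EU\le\sum_{i<j}\iint\big(s\mathbf 1\{t>s\}+t\mathbf 1\{s\ge t\}\big)\,\mu_i(ds)\mu_j(dt).$$
The integrand is $\min\{s,t\}$, so the right side equals $W$.

### B. Lower Bound

By a change of measure and (6),
$$\mathbf EU=\mathbf E_0\sum_{n\ge1}\sum_{m\notin\phi(n)}z_m(n-1)\ge\int_0^\infty\mathbf E_0\sum_{n\ge1}\sum_{m\notin\phi(n)}\big(T_m(r)-N_m(n-1)\big)_+\,dr.$$
Fix $r$ and put $T=\sum_mT_m(r)$. Summed over all cells, the positive parts total at least
$$\sum_{n\ge0}(T-Kn)_+\ge\frac{T^2}{2K}+\frac T2.$$
The terms with $m\in\phi(n)$ total at most $\sum_mT_m(T_m+1)/2$. The double sum is therefore at least $T^2/(2K)-\frac12\sum_mT_m^2$. By independence, its mean is at least
$$\frac1K\sum_{i<j}w_i(r)w_j(r)-\frac12\Big(1-\frac1K\Big)\sum_m\mathbf E_0T_m(r)^2.$$
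Integrating over $r$ completes the proof. ∎

## Appendix B: Proof of the Lower Bound in Theorem 2

Fix a policy with finite risk. Let $U_\tau$ count its misses up to time $\tau$, and put $\Delta_m=\mathbf E_m(b-Y_m(\tau))_+$.

**Lemma 2.** *Under (4), for every $u\in[0,1]$,*
$$\frac{P_e}c+u\,\mathbf EU_\tau-B\sum_m\pi_m\Delta_m\ge\frac{uW}K-C.$$

*Proof:* Let $p$ be the posterior at $\tau$ and $\bar p=1-\max_mp_m$, so that $\mathbf E\bar p\le P_e$. Continue after $\tau$ with the top-$K$ rule. Apply the lower bound of Theorem 1 to the whole rule. Apply its upper bound and (7) to the continuation, with prior $p$. This gives
$$\mathbf EU_\tau\ge W/K-C-C_0MP_e/K.$$

Next, $(b-Y_m)_+\le\log(1/p_m)+(b+\log(1-p_m))_+$. By Fano's inequality,
$$\sum_mp_m(b-Y_m)_+\le\log2+\bar p\log(M/c)+\log_+(\bar p/c).$$
Also $\log_+y\le y/(2B)+\log(2B)$. Hence
$$B\sum_m\pi_m\Delta_m\le C+\frac{P_e}{2c}+BP_e\log(M/c).$$
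Since $B\le C_0$, condition (4) lets the remaining $P_e/(2c)$ absorb both $BP_e\log(M/c)$ and $C_0MP_e/K$. ∎

### A. The Case $K>\kappa M$

Let $u=\mathbf E_mN_m(\tau)/\mathbf E_m\tau$, with $u=0$ if $\mathbf E_m\tau=0$. The minimum of $J_j\mathbf E_mN_j(\tau)$ over $j\ne m$ is at most its $q$-average, and at most $\min_{j\neq m}J_j\,\mathbf E_m\tau$. It is thus at most $F_m(K-u)\mathbf E_m\tau$.

Since $Y_m\le\log(z_m/z_j)$ for every $j\neq m$, Wald's identity and (R3) give
$$b-\Delta_m\le\mathbf E_mY_m(\tau)\le\log\pi_m+\log(BM)+I_m^*\,\mathbf E_m\tau.$$
Here $W/K\le C$. Lemma 2 with $u=0$ yields $R/c\ge A-C\log M\ge A-C\rho$. For the last step when $K=1$, note that $M<1/\kappa$.

### B. The Case $K\le\kappa M$

The following notation is also used in Appendices C and D. Fix $m$ and put $v=K\bar F_m$. By (1), $v$ is of order $K/M$, and
$$v\le\frac1{5B}\le\frac{D_m}{10},\qquad Kq_j\le\frac1{10},\qquad I_m^*=D_m+(K-1)\bar F_m.$$
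Define
$$\bar x=\sum_{j\ne m}q_jx_j,\qquad H=x_m-\bar x,\qquad G=\log\sum_{j\ne m}q_j\nu_j-\bar x\ge0.$$
Under $\mathbf P_m$, the process $H$ has drift $I_m^*$ in slots that probe $m$, and drift $v$ in the others. By (1) and (R3), for a constant $C_1$ depending only on $B$,
$$|Y_m-(H-G-\log M)|\le C_1,\qquad |H(0)-\log(M\pi_m)|\le C.\tag{9}$$
Consequently,
$$\Xi_m:=H(\tau)-b-\log M+(b-Y_m(\tau))_++C_1\ge G(\tau)\ge0.\tag{10}$$

Wald's identity gives
$$\mathbf E_mH(\tau)=H(0)+I_m^*\mathbf E_m\tau-(I_m^*-v)\mathbf E_mU_\tau.$$
Take $u=1-B^3K/M$, which is at most $1-v/I_m^*$. Using $2/I_m^*\le B$, we obtain
$$\mathbf E_m\tau\ge\frac{b_m}{I_m^*}+u\,\mathbf E_mU_\tau-B\Delta_m+\frac{\mathbf E_m\Xi_m+\Delta_m}{I_m^*}-C.$$
Average over $m$ and apply Lemma 2. Since $(1-u)W/K\le C$,
$$\frac Rc\ge A-C+\sum_m\pi_m\frac{\mathbf E_m\Xi_m+\Delta_m}{I_m^*}\ge A-C.\tag{11}$$
∎

## Appendix C: Proof of the Upper Bound in Theorem 2

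As $P_e\le c$, it suffices to show $\mathbf E\tau\le A+C\rho$. We let the selection rule run forever. Unless stated otherwise, we work under $\mathbf P_m$ and write $\mathcal E$ for the set of empty cells probed in the slot under discussion.

For $0<s\le1/2$, (R1), (R2) and $\mathbf E_0e^{\ell_j}=1$ give
$$\mathbf E_0e^{s\ell_j}\le\min\{e^{-2s/B},\ 1-sJ_j+Cs^2\}.\tag{12}$$
For $0<s\le1/(2B)$, we also have $\mathbf E_0e^{-s\ell_j}\le1+sJ_j+Cs^2$.

**Lemma 3.** *Let $X$ be adapted, with integrable increments $\xi_n$ of conditional mean $d_n$. Suppose that $\xi_n\le\sum_{j\in\phi(n)}\omega_j|\ell_j|$ for predictable weights $\omega_j\ge0$ of total at most $2$, and that $d_n\ge\sum_{j\in\phi(n)}\omega_j/C$. If $\sigma$ is the first time $X\ge a$, then*
$$\mathbf E_m\sum_{n\le\sigma}d_n\le(a-X(0))_++C.$$

The lemma applies equally from any stopping time, and to a single stream.

*Proof:* By convexity and (R2), the conditional mean of $(\xi_n-t)_+$ is at most $\alpha d_ne^{-\beta t}$ for $t\ge0$. Here $\beta=1/(2B)$, and $\alpha\ge1$ depends only on $B$.

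Assume $a=0>X(0)$. Define the convex function $\psi(y)=y+e^{\beta y}/\beta$ for $y\le0$ and $\psi(y)=2y+1/\beta$ for $y>0$. Put $L=\beta^{-1}\log(2\alpha)$ and
$$\varphi(y)=\psi(y)-2(y-L)_+\le\psi(L).$$
From a state $y<0$, the conditional mean increment of $\varphi(X)$ is at least
$$(1+e^{\beta y})d_n-2\alpha d_ne^{-\beta(L-y)}=d_n.$$
Stopping at $\sigma\wedge n$ and letting $n\to\infty$ bounds the expected sum by $\psi(L)-X(0)$. ∎

**Lemma 4.** *Let $\sigma$ be a finite stopping time, under any selection rule. The number of probes of $m$ after $\sigma$ and until $Y_m\ge b$ has conditional mean at most $((b-Y_m(\sigma))_++C)/D_m$.*

*Proof:* Given $\mathcal F_\sigma$ and the entire stream of cell $m$, the process $Z_m$ is a positive martingale. Thus $\zeta=\sup_{n\ge\sigma}\log(Z_m(n)/Z_m(\sigma))$ exceeds $y$ with conditional probability at most $e^{-y}$.

We have $Y_m\ge b$ once $S_m$ has risen by $(b-Y_m(\sigma))_++\zeta$. The number of samples needed for this is nondecreasing in $\zeta$. We may therefore replace $\zeta$ by an independent unit exponential variable and apply Lemma 3 to the stream. ∎

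**Lemma 5.** *Under LI, the number $V$ of times $n\ge0$ with $m^{(1)}(n)\ne\theta$ satisfies $\mathbf EV\le CM^2$.*

*Proof:* Under $\mathbf P_0$, each term of $\sum_{i<j}\sqrt{\nu_i\nu_j}$ is a supermartingale, and the sum starts below $M/2$. One of the top two cells is probed in every slot. By (R1), the sum thus decreases in conditional mean by at least $(1-e^{-1/B})\nu_{m^{(2)}}$. Hence $\sum_n\mathbf E_0\nu_{m^{(2)}}(n)\le CM$. Finally,
$$\mathbf P(m^{(1)}(n)\ne\theta)=\mathbf E_0\sum_{j\ne m^{(1)}}z_j(n)\le2BM\,\mathbf E_0\nu_{m^{(2)}}(n).\qquad∎$$

### A. Proof for $K=1$

Here $I_m^*=\max\{D_m,\bar F_m\}$. If $M\ge B^3$, we have $\tau\le U+N_m(\tau)$. Theorem 1 and Lemma 4 at time $0$ give $\mathbf E\tau\le A+C$.

Let $M<B^3$, so that $\mathbf EV\le C$. If $D_m\ge\bar F_m$, then $\tau\le V+N_m(\tau)$, and Lemma 4 applies again.

If $D_m<\bar F_m$, then $N_m(\tau)\le V$. An empty cell $j$ probed before stopping either outranks $m$, or is second to $m$ while $Y_m<b$. In both cases,
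$$\nu_j>r:=\frac{c\,\underline\nu_m[\infty]}{2BM},$$
so $N_j(\tau)\le T_j(r)$. The level $r$ is independent of stream $j$. The maximal inequality for $e^{-S_m}$ gives $\mathbf E_m\log(\nu_m[0]/\underline\nu_m[\infty])\le1$. By Lemma 3, $\mathbf E_mT_j(r)\le(b+C)/J_j$. Summing over $j$ gives $\mathbf E_m\tau\le\mathbf E_mV+b/\bar F_m+C$, and averaging over $m$ completes this case.

### B. Proof for $2\le K\le\kappa M$

LI is now the top-$K$ rule. We use $v$, $\bar x$ and $H$ from Appendix B. Fix $s\in(0,1/(2B)]$, depending only on $B$, such that for all $j$
$$\mathbf E_0e^{s\ell_j}\le1-sJ_j/2,\qquad \mathbf E_0e^{-s\ell_j}\le1+2sJ_j.$$
Define
$$\Sigma_\pm=\sum_{j\ne m}q_j\nu_j^{\pm s},\qquad \Phi=\Sigma_+\Sigma_-,\qquad h=\frac1s\log\Sigma_+.$$
Jensen's inequality gives $0\le h-\bar x\le s^{-1}\log\Phi$. By (1) and (R3), $\Phi(0)\le C$.

The next lemma shows that the empty cells are close together when $H$ first crosses a level.

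**Lemma 6.** *Let $a>H(0)$, and let $\sigma$ be the first time $H\ge a$. Then $\mathbf E_m\sqrt{\Phi(\sigma)}\le C(1+v\mathbf E_mU)$.*

*Proof:* Consider one slot, and mark next values with primes. The set $\mathcal E$ consists of the $k\in\{K-1,K\}$ highest empty cells. Put
$$\alpha_\pm=\frac1{\Sigma_\pm}\sum_{j\in\mathcal E}\nu_j^{\pm s}.$$
Since $kq_j\le1$, we have $\alpha_+\ge k\ge\alpha_-$.

In the product $\Sigma_+'\Sigma_-'$, off-diagonal terms have independent factors and diagonal terms are constant. Its conditional mean is therefore at most the product of the conditional means. Using $q_jJ_j=\bar F_m$,
$$\mathbf E_m[\Phi'\mid\mathcal F_n]\le\Phi\exp\{s\bar F_m(2\alpha_--\alpha_+/2)\}.$$
This is always at most $\Phi e^{2sv}$.

Suppose $\Phi\ge16$, and let $r$ be the smallest index in $\mathcal E$. At least one of the following holds.

- $\Sigma_-\ge8r^{-s}$. Then $\alpha_-\le k/8$.
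- $\Sigma_+\ge2r^s$. Then $\mathcal E$ carries at least half of $\Sigma_+$, and $q_j\le1/(10K)$ gives $\alpha_+\ge5k$.

In either case $2\alpha_--\alpha_+/2\le-k/4$, so the conditional mean is at most $\Phi e^{-sv/8}$.

Put $\gamma=sv/(32B^2)$. By (R2) and Jensen's inequality,
$$\mathbf E_m[e^{2\gamma(H'-H)}\mid\mathcal F_n]\le e^{4\gamma B^2}=e^{sv/8}.$$
By the Cauchy–Schwarz inequality, $X=\sqrt\Phi\,e^{\gamma(H-a)}$ satisfies
$$\mathbf E_m[X'\mid\mathcal F_n]\le X+Cv\,e^{\gamma(H-a)}.$$
Lemma 3 shows that $\sigma$ is finite. Optional stopping and Fatou's lemma give
$$\mathbf E_m\sqrt{\Phi(\sigma)}\le C+Cv\,\mathbf E_m\sum_{n<\sigma}e^{\gamma(H(n)-a)}.$$

Slots that miss $m$ contribute at most $U$ to this sum. For the others, apply Lemma 3 from the first time $H\ge a-i/\gamma$. The expected number of probes of $m$ from then until $\sigma$ is at most $(i/\gamma+C)/I_m^*$. These slots thus contribute at most
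$$\sum_{i\ge1}e^{1-i}\,\frac{i/\gamma+C}{I_m^*}\le\frac Cv$$
in expectation. ∎

Next we pass from $h$ to the total index of the empty cells. Let
$$k_0=\lceil B\log M/(2s)\rceil,\qquad t_0=\lceil M/(K-1)\rceil+k_0.$$
Since $K\log(M/K)\le M$, we have $vt_0\le C\rho$.

**Lemma 7.** *For any finite stopping time $\sigma$,*
$$\mathbf E_m\Big(\log\sum_{j\ne m}\nu_j(\sigma+t_0)-\log M-h(\sigma)\Big)_+\le C.$$

*Proof:* Condition on $\mathcal F_\sigma$. For $y\ge0$, put $r=e^{h(\sigma)+y}$. By (1), $\sum_{j\ne m}(\nu_j(\sigma)/r)^s\le CMe^{-sy}$.

Let $T_j'$ be the number of further samples of the empty cell $j$ needed to bring its index to $r$ or below. By (12),
$$\mathbf P_m(T_j'>k)\le(\nu_j(\sigma)/r)^se^{-2sk/B}.$$
Except with probability $Ce^{-sy}$, we therefore have both $\sum_jT_j'\le M$ and $\max_jT_j'\le k_0$.

On this event, apply Lemma 1 with $i=0$. Each slot up to $n^*$ uses at least $K-1$ of these samples, so $n^*$ is reached within $M/(K-1)$ slots. After $k_0$ more slots, every empty cell has had index at most $r$ at some time in $[\sigma,\sigma+t_0]$.

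Each $\nu_j$ with $j\ne m$ is a martingale. The mean of $\nu_j(\sigma+t_0)$, restricted to the event that cell $j$ has had such a time, is thus at most $r$. Markov's inequality gives
$$\mathbf P_m\Big(\sum_{j\ne m}\nu_j(\sigma+t_0)>Mre^y\Big)\le Ce^{-sy}+e^{-y}.$$
Integrate over $y$. ∎

Put $\Lambda=(D_m+1)t_0$ and $a=b+\log M-\Lambda$. Note that
$$\Lambda\Big(\frac1{D_m}-\frac1{I_m^*}\Big)\le Cvt_0\le C\rho.\tag{13}$$
We claim that
$$\mathbf E_mN_m(\tau)\le\frac{b_m}{I_m^*}+C\rho+Cv\,\mathbf E_mU.\tag{14}$$

If $H(0)\ge a$, then $b_m\le\Lambda+C$ by (9). Lemma 4 at time $0$ and (13) give (14).

Otherwise, let $\sigma$ be the first time $H\ge a$. Lemma 3 and (9) give
$$\mathbf E_mN_m(\sigma)\le\frac{b_m-\Lambda+C}{I_m^*}.$$
In the next $t_0$ slots, let $N'$ be the number of probes of $m$ and $\xi$ the increase of $x_m$. Then $\xi=D_mN'+\mathcal M$, where $\mathbf E_m\mathcal M=0$ and $\mathbf E_m\mathcal M^2\le Ct_0$. Since
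$$(\xi-\Lambda)_+\le(\mathcal M-t_0)_+\le\frac{\mathcal M^2}{4t_0},$$
we have $\mathbf E_m(\Lambda-\xi)_+\le\Lambda-D_m\mathbf E_mN'+C$.

Let $\zeta$ be the positive part in Lemma 7. From $H(\sigma)\ge a$,
$$b-Y_m(\sigma+t_0)\le\Lambda-\xi+\frac1s\log\Phi(\sigma)+\zeta+C.$$
By Lemmas 4, 6 and 7, the expected number of probes of $m$ needed after time $\sigma+t_0$ is at most
$$\frac\Lambda{D_m}-\mathbf E_mN'+C(1+v\mathbf E_mU).$$
Adding the three stages and using (13) proves (14).

Finally, $\tau\le U+N_m(\tau)$, $v\le2B^2K/M$, and $\mathbf EU\le W/K\le C_0M/(2K)$. Averaging (14) over $m$ gives $\mathbf E\tau\le A+C\rho$.

### C. Proof for $K>\kappa M$, $K\ge2$

Define
$$\hat H=x_m-\frac1\epsilon\log\sum_{j\ne m}q_j\nu_j^\epsilon,\qquad \omega_j=\frac{q_j\nu_j^\epsilon}{\sum_{i\ne m}q_i\nu_i^\epsilon}.$$
By Jensen's inequality, an increment of $\hat H$ is at most $\ell_m\mathbf 1\{m\in\phi\}-\sum_{j\in\mathcal E}\omega_j\ell_j$. By (1) and (12),
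$$\frac{1-\mathbf E_0e^{\epsilon\ell_j}}\epsilon\ge\max\{J_j-C\epsilon,\ 1/B\}\ge\frac{J_j}{1+C\epsilon}.$$
Using $\log y\le y-1$, the drift of $\hat H$ is thus at least $d/(1+C\epsilon)$, where
$$d=D_m\mathbf 1\{m\in\phi\}+\sum_{j\in\mathcal E}\omega_jJ_j.$$
In particular, Lemma 3 applies to $\hat H$.

We show that $d\ge I_m^*$ in all but a few slots. For positive numbers $y_j$, $j\neq m$, the choice $a_j=F_m(t)/J_j$ shows that
$$\max\Big\{\sum_{j\neq m}a_jy_j:\ 0\le a_j\le1,\ \sum_{j\neq m}a_j\le t\Big\}\ge F_m(t)\sum_{j\ne m}\frac{y_j}{J_j}.\tag{15}$$
Take $y_j=(\nu_j/\nu_{m^{(K+1)}})^\epsilon$, so that $\omega_jJ_j=y_j/\sum_{i\ne m}(y_i/J_i)$.

Suppose $M\ge B^3$ and $m$ is probed. Then $\mathcal E$ consists of the $K-1$ highest empty cells, and (15) gives $d\ge D_m+F_m(K-1)$. This equals $I_m^*$ because $D_m\ge\bar F_m$. At most $U$ slots are exceptional.

Suppose $M<B^3$ and $m$ is the leader. Let $\Sigma$ be the left side of (3), and let $\Theta$ be the sum of $y_j$ over ranks $2,\dots,K$. Probing the leader gives $d\ge D_m+\Theta/\Sigma$, and skipping it gives $d\ge(\Theta+1)/\Sigma$. Rule (3) selects the larger bound. For every $u\in[0,1]$, (15) applied to $\max\{1,y_j\}$ then gives
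$$d\ge uD_m+\frac{\Theta+1-u}\Sigma\ge uD_m+F_m(K-u).$$
Hence $d\ge I_m^*$. At most $V$ slots are exceptional.

In both cases, the expected number of exceptional slots under $\mathbf P$ is at most $W/K+C$. By (1), $Y_m\ge\hat H-C\log M/\epsilon$ and $\hat H(0)\ge\log\pi_m-C$. Lemma 3 gives
$$\mathbf E\tau\le\frac WK+C+(1+C\epsilon)\sum_m\pi_m\frac{b_m+C\log M/\epsilon}{I_m^*}.$$
Since $b_m\le\log(BM/c)$, our choice of $\epsilon$ makes this at most $A+C\rho$. ∎

## Appendix D: Proof of Theorem 3

At least half of the cells have $\pi_m\le2/M$, and by (R3) they carry prior mass at least $1/(2B)$. By (11), it suffices to prove, for each such $m$ and each policy of finite risk, that
$$\mathbf E_m\Xi_m+\Delta_m\ge\frac{v\log M}C-C.\tag{16}$$
We may assume that $M$ exceeds any given constant depending on $B$, and that $v\log M\ge1$. Then $K\ge2$. Extend the selection rule arbitrarily beyond $\tau$, and put $k=\lfloor\log M/(160B^2)\rfloor$.

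The next lemma says that the total index of the empty cells cannot keep pace with their falling geometric mean over $k$ slots.

**Lemma 8.** *For every $n$,*
$$\mathbf P_m\big(G(n+k)<vk/2-3\mid\mathcal F_n\big)\le M^{-1/(4B)}.$$

*Proof:* The drift of $\bar x$ is at most $-v/2$. By Chebyshev's inequality, $\bar x(n+k)\le\bar x(n)-vk/2+1$ except with probability $Ck/M$. It remains to show that, with high probability,
$$\sum_{j\ne m}q_je^{x_j(n+k)-\bar x(n)}\ge e^{-2}.\tag{17}$$
Put $y_j=x_j(n)-\bar x(n)$, so that $\sum_jq_jy_j=0$.

Suppose some $y_j\ge M^{1/4}$. By Markov's inequality, $x_j$ falls by at most $M^{1/4}/2$ except with probability $CkM^{-1/4}$. That term alone then gives (17).

Otherwise, let $a_j=q_j\min\{e^{y_j},\sqrt M\}$ and $a=\sum_ja_j$. If the truncated cells have $q$-mass at least $M^{-1/2}$, then $a\ge1$. If not, truncation lowers $\sum_jq_jy_j$ by at most $M^{-1/4}$, and Jensen's inequality gives $a\ge e^{-1}$.

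The left side of (17) is at least $X=\sum_ja_je^{S_j(n+k)-S_j(n)}$. Revealing observations one at a time writes $X-a$ as a sum of martingale differences, at most $k$ for each cell.

Let $\beta=1+1/B$. By (R2), $\mathbf E_0e^{\beta\ell_j}\le B$, so each difference for cell $j$ has $\beta$th absolute moment at most $2a_j^\beta B^k$. The von Bahr–Esseen inequality [21] states that $\mathbf E|\sum d_i|^\beta\le2\sum\mathbf E|d_i|^\beta$ for martingale differences $d_i$ and $1\le\beta\le2$. Since $a_j\le B^3M^{-1/2}$, it gives
$$\mathbf P_m(X<a/2\mid\mathcal F_n)\le CkB^kM^{-1/(2B)}.$$
Finally, $a/2\ge e^{-2}$ and $B^k\le M^{1/(8B)}$. The exceptional probabilities total at most $M^{-1/(4B)}$ for large $M$. ∎

Write $L=\log M$ and $a^*=b+L$. We may assume $\mathbf E_m\Xi_m+\Delta_m\le L/100$, since otherwise (16) holds. Let $\sigma$ be the first time $H\ge a^*-L/2$. By (9), $H(0)\le C<a^*-L/2$.

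By Markov's inequality, each of the following events has probability at least $0.9$.

- $H(\tau)\ge a^*-L/8$. This uses (10) and $\Delta_m\le L/100$.
- The overshoot of $H$ at $\sigma$ is at most $L/8$. Its mean is at most $C$, by Lemma 3 and Wald's identity.
- The absolute increments of $H$ in the $k$ slots after $\sigma$ total at most $L/8$. Their total has mean at most $2B^2k\le L/80$.

Together these events force $\tau>\sigma+k$, which therefore has probability at least $0.7$.

The drift of $H$ is at least $v$, and $H(\tau)-a^*\le\Xi_m$. Wald's identity between $\sigma\wedge\tau$ and $\tau$ gives
$$v\,\mathbf E_m(\tau-\sigma)_+\le\mathbf E_m\Xi_m+L/2\le L,$$
so $\mathbf E_m(\tau-\sigma)_+\le L^2$. By Lemma 8,
$$\begin{aligned}\mathbf P_m\big(\tau>\sigma+k,\ G(\tau)<vk/2-3\big)&\le\sum_n\mathbf P_m\big(\sigma\le n<\tau,\ G(n+k)<vk/2-3\big)\\&\le L^2M^{-1/(4B)}\le0.2.\end{aligned}$$
Thus $G(\tau)\ge vk/2-3$ with probability at least $1/2$. Since $\Xi_m\ge G(\tau)\ge0$, this proves (16). ∎
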